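# Bingeing to learn: optimal experimentation with endogenous information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) does not know how strongly past indulgence raises the frequency of future urges. Would she ever indulge without an urge, losing both today and tomorrow, only to find out? We answer this for a patient DM in the model of Bose, Magdalinos and Makris (2021), with a linear stock of past experimentation, stock-independent payoffs, and two states that call for different behaviour. The cheapest way to buy information is either to indulge exactly when urged or to indulge in every period. This determines Bayes regret up to a bounded term and yields a critical persistence of the stock. Below it, the expected discounted number of unprompted experiments stays bounded as the discount factor $\delta$ tends to one. Above it, in the high-impact state, that number grows like an explicit multiple of $\log(1/(1-\delta))$. In the latter case, under a non-lattice condition and over a specified range of beliefs, the optimal rule converges to one that binges when the stock is *above* a threshold. The results give a counterexample to the optimal experimentation theorem of Bose, Magdalinos and Makris.

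Keywords: Bayesian learning, restless bandit, habit formation, regret

JEL: C11, C61, D83

## 1 Introduction

Some actions reveal their consequences only as they accumulate. One drink says little about whether drinking creates cravings. One missed upgrade says little about whether falling behind makes later upgrades unprofitable. An agent who wants to know may have to go further than she would ever go if she already knew.

Bose, Magdalinos and Makris (2021), henceforth BMM, model such situations. Urges arrive at random, giving in ("experimenting") adds to a decaying stock, and the stock raises the probability of urges by an unknown amount. BMM prove exponentially fast learning for rules that experiment only upon an urge and only while the stock is low. Their proof uses the convexity, in the stock, of the information carried by an observation.

We ask what this convexity does to the DM's own incentives. It rewards bunching experiments together, whereas urges arrive in a scattered way. To fill the gaps, the DM must make *unprompted* experiments, which have an immediate cost and make the future weakly worse in every state. Does she ever do so?

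We take the stock to be linear, payoffs to be independent of it, and the two states to call for different behaviour. For a patient DM we find the following.

- Regret is logarithmic in the horizon, up to a bounded term. The coefficient is the smaller of two prices of information: that of experimenting at every urge, and that of experimenting in every period (Theorem 1).
- Unprompted experiments are a positive share of all experiments in the high-impact state if the persistence of the stock exceeds a critical level. They are a vanishing share if it is below that level (Theorem 2). A closed-form inequality decides whether the critical level is less than one.
- In the persistent case, for all but countably many values of the high impact, the optimal rule has a limit on the range of beliefs where most learning takes place. The DM gives in to urges until the stock crosses a threshold, and then experiments without interruption until she is nearly ready to quit (Theorem 3 and Corollary 1).

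An informed DM ignores the stock in this model. The dependence of behaviour on the stock is therefore due to learning alone.

Section 2 reviews related work and Section 3 presents the model. Section 4 prices information and Section 5 describes optimal experimentation. Proofs are in the appendices.

## 2 Related Literature

The principle of minimising cost per unit of Kullback–Leibler information is classical. It goes back to Chernoff (1959) and Lai and Robbins (1985). Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997) extend it to controlled Markov chains, and Nitinawarat and Veeravalli (2015) to sequential tests with finite-state controlled observations. These papers express a first-order constant as an optimum over controls and construct procedures that attain it. Keener (1984) obtains second-order results in the sequential design of experiments. Fudenberg and He (2026) prove uniformly vanishing normalised regret for patient Bayesians who sample from independent draws.

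We use the classical principle and its change-of-measure arguments. Our contribution is to solve the resulting control problem, which here has a continuum of states and an uninformative boundary, and to derive the shape of the exactly optimal policy. That the DM eventually stops learning is the familiar effect of Rothschild (1974).

Increasing returns to information appear in Radner and Stiglitz (1984). The advantage of bunching inputs to a system with memory is known in experimental design; see Liu et al. (2001). Becker and Murphy (1988) obtain binges and abrupt quitting from complementarities in preferences, and Orphanides and Zervos (1995) add learning about one's own susceptibility. Bose and Makris (2010) model addiction through an unknown process of cravings.

The closest work is BMM, from which we take the model and the convexity of information. Their Theorem 1 in Section 4 asserts, under their Assumptions A and B, that an unprompted experiment is never optimal. Section 5 below gives a counterexample. Their asymptotic learning theorem takes the experimentation rule as given and is not affected.

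## 3 Model

Time is $t=0,1,2,\dots$. The DM observes whether there is an urge ($x_t=1$) or not ($x_t=0$), and then experiments ($d_t=1$) or not ($d_t=0$). She maximises
$$\mathbb E\sum_{t\ge0}\delta^t(1-d_t)(b-x_t),\qquad b\in(0,1).$$
In BMM's innovation narrative, an urge is a loss-making technology and to experiment is to decline a technology. An *unprompted* experiment, $(x_t,d_t)=(0,1)$, declines a profitable one.

The stock $h_t\in[0,1]$ has persistence $a\in(0,1)$:
$$h_{t+1}=g(h_t,d_t):=ah_t+(1-a)d_t. \tag{3.1}$$
In state $i\in\{0,1\}$, the conditional probability of an urge is
$$r_i(h_t):=p+\theta_ih_t,\qquad p>0,\quad 0\le\theta_0<\theta_1<1-p. \tag{3.2}$$
This is BMM's linear specification with constant payoff parameters, after a choice of units. The prior probability of state 1 is $\mu\in(0,1)$. We write $\mathbb P_i,\mathbb E_i$ for probability and expectation in state $i$.

**Assumption 1.** $\theta_0<1-b<\theta_1$.

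We maintain this assumption throughout. As we show next, it makes the state matter for a patient DM's choices. Put
$$k:=b+\theta_1-1>0,\qquad \epsilon:=1-\delta,\qquad L:=\log(1/\epsilon).$$

Suppose first that the state is known. Define
$$\eta:=\frac{\delta(1-a)}{1-\delta a},\qquad n_0:=\frac b{1-\eta\theta_0},\qquad n_1:=b+\eta\theta_1 .$$
Then $b\le n_0\le b/(1-\theta_0)<1$ and $n_1\uparrow1+k$ as $\delta\uparrow1$. *We consider only $\delta\ge1/2$ large enough that $n_1\ge1+k/2$.* Let
$$J_i(h):=\min\{1,n_i\}\Big[\frac p\epsilon+\frac{\theta_ih}{1-\delta a}\Big].$$
The current payoff falls short of $b$ by $x+d(b-x)$. Adding $\delta J_i(g(h,d))$ gives $x+d(n_i-x)+\delta J_i(ah)$, and the expected minimum of this over $d$ is $J_i(h)$. Hence $b/\epsilon-J_i$ is the informed value function. Whatever the stock, an informed DM chooses $d=x$ in state 0 and $d=0$ in state 1.

It follows that the regret of a policy in state $i$, relative to the informed value, is $R_i=\mathbb E_i\sum_t\delta^t\rho_i(x_t,d_t)$, where
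$$\rho_1(x,d)=d(n_1-x),\qquad \rho_0(x,d)=(1-n_0)x(1-d)+n_0(1-x)d. \tag{3.3}$$
We write $\bar\rho_i$ for the limit of $\rho_i$ as $\delta\to1$. In particular $\bar\rho_1=d(1+k-x)$, and $0\le\bar\rho_1-\rho_1\le\epsilon/(1-a)$.

Now let $Z_t$ be the odds of state 0 before $x_t$ is seen. Then $Z_0=(1-\mu)/\mu$ and $Z_{t+1}=Z_te^{\lambda(h_t,x_t)}$, where
$$\lambda(h,1)=\log\frac{r_0(h)}{r_1(h)},\qquad \lambda(h,0)=\log\frac{1-r_0(h)}{1-r_1(h)} .$$
Under $\mathbb P_1$, $(Z_t)$ is a martingale. The least Bayes regret is $\mu W(Z_0,h_0)$, where $W(Z,h)$ is the minimum of $R_1+ZR_0$ over policies started at $h$. The function $W$ is nonnegative, nondecreasing and concave in $Z$. By discounted dynamic programming,
$$W(Z,h)=E_h\min_d\big\{\rho_1(x,d)+Z'\rho_0(x,d)+\delta W(Z',g(h,d))\big\}. \tag{3.4}$$
Here $Z'=Ze^{\lambda(h,x)}$, and $E_h$ averages over $x\sim\text{Bernoulli}(r_1(h))$. Never experimenting gives $W(Z,h)\le Z/\epsilon$.

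Finally, define
$$N:=\mathbb E_1\sum_t\delta^td_t,\qquad U:=\mathbb E_1\sum_t\delta^td_t(1-x_t).$$
If $\delta$ is read as a survival probability, these are the expected lifetime numbers of experiments and of unprompted experiments in state 1.

## 4 The Price of Information

In state 1, an observation at stock $h$ carries information $\psi(h):=-E_h\lambda(h,x)$. We have $\psi(0)=\psi'(0)=0$ and, as BMM compute,
$$\psi''=(\theta_1-\theta_0)^2\Big[\frac{p^2}{r_1r_0^2}+\frac{(1-p)^2}{(1-r_1)(1-r_0)^2}\Big]>0 .$$

Consider two ways of buying information in state 1.

- Under the *prompted rule* $d_t=x_t$, the stock is a chain of the type studied by Karlin (1953). It has a unique invariant law $\nu_a$, with mean $\bar h:=p/(1-\theta_1)$. Per period, the rule costs $k\bar h$ in the patient limit and yields information $I(a):=\int\psi\,d\nu_a$.
- Under the *binge* $d_t\equiv1$, the stock tends to 1. Per period, the rule costs $1+k-r_1(1)=b-p$ and yields $\psi(1)$.

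The corresponding prices are
$$C_P:=\frac{k\bar h}{I(a)},\qquad C_B:=\frac{b-p}{\psi(1)},\qquad C^*:=\min\{C_P,C_B\}. \tag{4.1}$$

The DM could also cap the stock, cycle, or top it up occasionally. The next result shows that none of this lowers the price.

**Proposition 1.** *Let $f$ be convex and Lipschitz on $[0,1]$ with $f(0)=0$, and let $\alpha\in\mathbb R$, $\beta>0$. Suppose that*
$$G_P:=\int f\,d\nu_a-\alpha\bar h\qquad\text{and}\qquad G_B:=f(1)-\alpha-\beta(1-r_1(1))$$
*are both nonpositive. Then there is a constant $K'$ such that, for every policy, $\delta$ and $h_0$,*
$$\mathbb E_1\sum_t\delta^tf(h_t)\le\alpha N+\beta U+K' .$$

Which rule is cheaper depends on persistence. A persistent stock averages over many urges, so under the prompted rule it rarely reaches the informative high values.

**Proposition 2.** *There is $a^*\in(0,1]$ such that $C_P<C_B$ for $a<a^*$ and $C_B<C_P$ for $a>a^*$. Moreover, $a^*<1$ if and only if*
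$$(b-p)\,\psi(\bar h)<k\,\bar h\,\psi(1). \tag{4.2}$$

In what follows, $O(1)$ refers to $\delta\to1$ with the prior and the other parameters fixed.

**Theorem 1.** *The least Bayes regret is $\mu C^*L+O(1)$. The least Bayes regret among policies with no unprompted experiments is at least $\mu C_PL-O(1)$.*

The ratio $C_P/C^*$ can be arbitrarily large. Take $\theta_0=0$. Then $\psi(\bar h)\le-\bar h\log(1-\theta_1)$, so the limit $k\bar h/\psi(\bar h)$ of $C_P$ as $a\to1$ is bounded away from zero uniformly in $p$. In contrast, $C_B\to0$ as $p\to0$.

## 5 Optimal Experimentation

We first count the experiments of an optimising DM.

**Theorem 2.** *Consider any optimal policy.*

(i) *If $a<a^*$, then $N=\bar hL/I(a)+O(1)$ and $U=O(1)$.*

(ii) *If $a>a^*$, then*
$$N=\frac{L}{\psi(1)}+O(1),\qquad U=\frac{(1-p-\theta_1)L}{\psi(1)}+O(1),$$
*and $\mathbb E_1\sum_{t\ge1}\delta^t\mathbf 1\{d_t\ne d_{t-1}\}=O(1)$.*

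(iii) *For every $a$, $R_0=O(1)$. In state 1, almost surely, the DM experiments only finitely often and her belief in state 1 converges to a limit below one.*

**Example.** Let $p=0.1$, $\theta_0=0.7$, $\theta_1=0.8$ and $b=1/4$. Then $k=0.05$, $\bar h=1/2$, $\psi(1)\approx0.03669$ and $\psi(\bar h)\approx0.005025$. Thus $C_B\approx4.09$, while $C_P$ tends to about $4.97$ as $a\to1$. Hence $a^*<1$. For $a>a^*$ and $\delta$ near one, every optimal policy declines profitable technologies with positive probability.

BMM's Assumption A holds here because the payoff parameters are constant. Their Assumption B requires $p+[\theta_0+(\theta_1-\theta_0)m(h)]ah$ to increase in $h$, where $m(h)$ is the posterior on state 1 after $x=0$. For every prior,
$$m'=-m(1-m)\,\partial_h\lambda(h,0)\ge-2,$$
so the derivative in question is at least $a(0.7-0.2)>0$. The example therefore contradicts their optimal experimentation theorem.

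The step that fails is their property (B), that the value after $x=0$ is nonincreasing in the stock. By Theorem 1, the normalised value at belief $\mu$ tends to $b-p[\mu+(1-\mu)b/(1-\theta_0)]$, which is strictly decreasing in $\mu$. A period without an urge is better news when the stock is higher, and for a patient DM this effect dominates.

We now turn to the decision rule itself. The DM quits when the odds of state 0 have fallen to order $\epsilon$. In state 1, most of her learning therefore takes place at odds that are small but large relative to $\epsilon$.

**Theorem 3.** *Let $Z$ be the odds of state 0 after the current $x$ has been observed, and let $h$ be the current stock.*

(i) *Suppose that $a>a^*$ and that $\lambda(1,0)/\lambda(1,1)$ is irrational. There is $z\in(0,1)$ with the following property. For every $\xi>0$ there is $M$ such that, whenever $M\epsilon\le Z\le1/M$, the unique optimal action is*
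$$d=\begin{cases}1&\text{if }x=1\text{ and }h\ge\xi,\\ 1&\text{if }x=0\text{ and }h\ge z+\xi,\\ 0&\text{if }x=0\text{ and }h\le z-\xi.\end{cases}$$

(ii) *Suppose that $a<a^*$. For every $\xi>0$ there is $M$ such that, whenever $M\epsilon\le\min\{Z,1\}$, the unique optimal action is $d=0$ if $x=0$, and $d=1$ if $x=1$ and $h\ge\xi$.*

The threshold $z$ comes from a one-dimensional problem that involves neither beliefs nor discounting (Lemma 2). Given $p$ and $\theta_0$, the irrationality condition excludes only countably many $\theta_1$, since the ratio is a nonconstant analytic function of $\theta_1$. It holds in the example, where the ratio is $\log2/\log(8/9)$. The theorem does not describe the final phase, in which $Z$ is of order $\epsilon$.

**Corollary 1.** *Under the hypotheses of Theorem 3(i) and any optimal policy, the expected discounted number of experiments in state 1 that lie outside a single unbroken run of experiments is $O(1)$.*

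The threshold thus works in the opposite direction to the one in BMM's rule. At a low stock the DM lets urges do the work, since prompted experiments are cheaper. At a high stock each period is very informative, and she pays to keep the stock from decaying.

## 6 Appendix A: Proofs of Propositions 1 and 2

Throughout the appendices, $K$ denotes a positive constant that depends only on $(p,\theta_0,\theta_1,b,a)$ and may change from line to line.

The transition operator of the prompted rule is
$$\Pi_af(h)=(1-r_1(h))f(ah)+r_1(h)f(ah+1-a).$$
It satisfies $\operatorname{Lip}(\Pi_af)\le\omega\operatorname{Lip}(f)$, where $\omega:=a+(1-a)\theta_1<1$. An invariant law exists by compactness. The contraction makes it unique and gives $\Pi_a^nf\to\int f\,d\nu_a$ uniformly and geometrically for Lipschitz $f$.

The operator also preserves convexity. For smooth convex $f$,
$$(\Pi_af)''=a^2\Pi_a(f'')+2a\theta_1[f'(ah+1-a)-f'(ah)]\ge0,$$
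and continuous convex functions are uniform limits of smooth ones.

**Lemma 1.** *Let $f,\alpha,\beta$ be as in Proposition 1, with no sign restriction on $G_P$ and $G_B$. Put $G:=\max\{0,G_P,G_B\}$. There is a convex $u$, with $u(0)=0$ and $\operatorname{Lip}(u)\le(\operatorname{Lip}(f)+|\alpha|+\beta)/(1-\omega)$, such that*
$$u(h)+G=f(h)+u(ah)+E_h[A(h)-\beta(1-x)]^+, \tag{6.1}$$
*where $A(h):=u(ah+1-a)-u(ah)-\alpha$.*

*Proof.* The right side of (6.1) equals
$$Tu(h):=f(h)+\max\big\{u(ah),\ \Pi_au(h)-\alpha r_1(h),\ u(ah+1-a)-\alpha-\beta(1-r_1(h))\big\}.$$
The convex functions that vanish at 0 and obey the stated Lipschitz bound form a compact convex subset of $C[0,1]$. By the properties of $\Pi_a$, the continuous map $u\mapsto Tu-Tu(0)$ sends this set into itself. Schauder's theorem gives a solution of (6.1) with some constant $G$.

To identify the constant, evaluate (6.1) at 0, evaluate it at 1, and integrate it against $\nu_a$. These give, respectively:

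(a) $G\ge0$, with equality if and only if $A(0)\le0$;

(b) $G\ge G_B$, with equality if $A(1)\ge\beta$;

(c) $G\ge G_P$, with equality if $0\le A\le\beta$ everywhere.

Since $u$ is convex, $A$ is nondecreasing. So at least one of the three equality conditions holds. ■

**Proof of Proposition 1.** Here $G=0$. For any policy, (6.1) gives
$$\mathbb E_1[f(h_t)-\alpha d_t-\beta d_t(1-x_t)]\le\mathbb E_1[u(h_t)-u(h_{t+1})].$$
The discounted sum of the right side is $u(h_0)-\epsilon\sum_t\delta^t\mathbb E_1u(h_{t+1})\le2\|u\|_\infty$. ■

**Proof of Proposition 2.** The function $f:=\sum_{n\ge0}(\Pi_a^n\psi-I(a))$ is strictly convex and satisfies $\Pi_af-f=I(a)-\psi$. Note that $\Pi_af(h)=E_hf(h+(1-a)(x-h))$. For $a'<a$, monotonicity of difference quotients therefore gives, at every $h$,
$$\frac{\Pi_{a'}f-f}{1-a'}>\frac{\Pi_af-f}{1-a}=\frac{I(a)-\psi}{1-a}.$$
Integrating against $\nu_{a'}$ yields $I(a')>I(a)$. Thus $C_P$ is strictly increasing in $a$.

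Invariance, applied to $h$ and $h^2$, shows that $\nu_a$ has mean $\bar h$ and variance
$$\bar h(1-\bar h)\,\frac{1-a}{1+a-2a\theta_1}.$$
As $a\to0$, $\nu_a$ concentrates on $\{0,1\}$, so $C_P\to k/\psi(1)<C_B$. As $a\to1$, it concentrates at $\bar h$, so $C_P\to k\bar h/\psi(\bar h)$. The result follows. ■

**Lemma 2.** *For $(f,\alpha,\beta)=(C^*\psi,k,1)$, equation (6.1) has a convex Lipschitz solution with $G=0$, $A(0)=0$ and $A$ strictly increasing. If $a<a^*$, then $A(1)<1$. If $a>a^*$, then $A(1)>1$, so that $A(z)=1$ for a unique $z\in(0,1)$.*

*Proof.* For $f=C\psi$ we have $G_P=(C-C_P)I(a)$ and $G_B=(C-C_B)\psi(1)$. If $C>C^*$, then $G>0$, so $A(0)>0$ by (a). Let $C\downarrow C^*$ and take a uniform subsequential limit of the solutions. It solves (6.1) with $G=0$ and $A(0)\ge0$. By (a), $A(0)=0$.

This solution is $C^*\psi$ plus a convex function. It is therefore strictly convex, and $A$ is strictly increasing. If $C_P<C_B$, then $G_B<0$, and (b) forces $A(1)<1$. If $C_B<C_P$, then $G_P<0$, and (c) forces $A(1)>1$. ■

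We fix this pair $u,A$ from now on. Define the *slack*
$$\sigma(h,x,d):=[A(h)-1+x]^+-d\,[A(h)-1+x]\ \ge0 .$$
By (6.1), every decision $d=d(x)$ satisfies
$$E_h\bar\rho_1(x,d)=C^*\psi(h)+E_h\big[\sigma(h,x,d)+u(g(h,d))\big]-u(h). \tag{6.2}$$
The *reference rule* experiments if and only if $x=1$ or $A(h)>1$. It has zero slack.

## 7 Appendix B: Proofs of Theorems 1 and 2

Put $S:=\mathbb E_1\sum_t\delta^t\psi(h_t)$. By (3.3) and Proposition 1, every policy satisfies
$$R_1\ge kN/2,\qquad|R_1-kN-U|\le K,\qquad R_1\ge C^*S-K. \tag{7.1}$$

**Lemma 3.** *Under any policy,*
$$\mathbb E_1\sum_th_t^2\sqrt{Z_t}\le K\sqrt{Z_0},\qquad \mathbb E_1\sum_td_t\sqrt{Z_{t+1}}\le K\sqrt{Z_0}.$$
*In particular, $Z_t\to0$ $\mathbb P_1$-almost surely on the event of infinitely many experiments.*

*Proof.* We have
$$E_he^{\lambda/2}=\sqrt{r_0r_1}+\sqrt{(1-r_0)(1-r_1)}\le1-(\theta_1-\theta_0)^2h^2/4. \tag{7.2}$$
Telescoping $\mathbb E_1\sqrt{Z_t}$ gives the first bound. The second follows from $h_{t+1}\ge(1-a)d_t$. The last claim follows because the nonnegative martingale $Z_t$ converges. ■

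**Lemma 4.** *Under any policy, $S\ge L-\log(1+R_0)-\epsilon LN/p-K$.*

*Proof.* Let $\tau$ be an independent time with $\mathbb P(\tau=t)=\epsilon\delta^t$. Let $Y_t:=\sum_{j<t}x_j(1-d_j)$ count resisted urges, and put $Y:=Y_{\tau+1}$. Then
$$\mathbb E_0Y\le KR_0,\qquad \mathbb E_1\log(Z_{\tau+1}/Z_0)=-S.$$
Since $Z_{\tau+1}/Z_0$ is the likelihood ratio of the history up to $\tau$, Jensen's inequality gives
$$\mathbb E_1\log(1+Y)-S\le\log\mathbb E_1\big[(1+Y)Z_{\tau+1}/Z_0\big]=\log\mathbb E_0(1+Y)\le\log(1+R_0)+K .$$
An urge always has conditional probability at least $p$. Hence, for $y\ge1$,
$$\mathbb P_1(1+Y\le y)\le\frac\epsilon p\,\mathbb E_1\sum_t\delta^tx_t\mathbf 1\{1+Y_t\le y\}\le\frac\epsilon p(y+N).$$
The last step holds because at most $y$ of the urges counted are resisted, and the others are experiments. Therefore
$$\mathbb E_1\log(1+Y)\ge\int_1^{1/\epsilon}\mathbb P_1(1+Y>y)\frac{dy}y\ge L-\frac{1+\epsilon LN}p .$$
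Combining the two bounds on $\mathbb E_1\log(1+Y)$ proves the lemma. ■

**Lemma 5.** *For all $Z>0$ and all $h$,*
$$C^*\log\Big(1+\frac{\min\{Z,1\}}\epsilon\Big)-K\ \le\ W(Z,h)\ \le\ C^*\log\Big(1+\frac Z\epsilon\Big)+K(1+\sqrt Z).$$
*If $a<a^*$, the term $\sqrt Z$ can be omitted.*

*Proof.* Both bounds are immediate for $Z\le\epsilon$, since then $0\le W\le1$. Let $Z>\epsilon$.

For the upper bound, let $\tau$ be the first time that $Z_t\le\epsilon$. Before $\tau$, use the prompted rule when $Z_t>1$ and the reference rule when $Z_t\le1$. From $\tau$ on, never experiment.

By a change of measure, $ZR_0=\mathbb E_1\sum_t\delta^tZ_{t+1}\rho_0(x_t,d_t)$. The periods from $\tau$ on contribute at most 1, since $Z_t$ is a martingale and $Z_\tau\le\epsilon$. Sum (6.2) up to $\min\{\tau,n\}$ and let $n\to\infty$. This gives
$$W(Z,h)\le C^*\,\mathbb E_1\sum_{t<\tau}\psi(h_t)+\mathbb E_1\sum_{t<\tau}\big[\sigma(h_t,x_t,d_t)+Z_{t+1}\rho_0(x_t,d_t)\big]+K .$$
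The process $\log Z_t$ has bounded increments and drift $-\psi(h_t)$. So the first expectation is at most $\log(Z/\epsilon)+K$.

The bracket in the second expectation vanishes unless $A(h_t)>1$, which never happens if $a<a^*$. When $A(h_t)>1$, the stock is bounded away from zero, and the bracket is at most $K\min\{1,Z_t\}\le Kh_t^2\sqrt{Z_t}$. Lemma 3 completes the upper bound.

For the lower bound, monotonicity in $Z$ lets us assume $\epsilon<Z\le1$. Under an optimal policy, (7.1) and the upper bound give $N\le K(1+L)$, so $\epsilon LN\le K$. Put $y:=Z(1+R_0)$. By (7.1) and Lemma 4,
$$W(Z,h)\ge C^*\log(Z/\epsilon)+(y-C^*\log y)-K .$$
The function $y-C^*\log y$ is bounded below. ■

**Proof of Theorem 1.** The first claim follows from Lemma 5.

For the second, apply Proposition 1 with $f=C_P\psi$, $\alpha=k$, and $\beta$ so large that $G_B\le0$. A policy with $U=0$ then has $R_1\ge C_PS-K$. If $R_1\ge C_PL$, there is nothing to prove. Otherwise $N\le KL$, and Lemma 4 gives
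$$R_1+Z_0R_0\ge C_PL-C_P\log(1+R_0)+Z_0R_0-K\ge C_PL-O(1).\qquad\blacksquare$$

**Proof of Theorem 2.** An optimal policy has $N=O(L)$. By (7.1) and Lemmas 4 and 5,
$$C^*S+Z_0R_0\le C^*L+O(1),\qquad S\ge L-\log(1+R_0)-O(1).$$
These force $R_0=O(1)$. Using (7.1) and $R_1\le W(Z_0,h_0)$ once more, we obtain
$$S=L+O(1),\qquad kN+U=C^*L+O(1). \tag{7.3}$$

(i) Take $(f,\alpha,\beta)=(C_P\psi,k,1-s)$. For a small fixed $s>0$, $G_P=0$ and $G_B<0$. Proposition 1 and (7.3) give $sU\le O(1)$. The formula for $N$ then follows from (7.3).

(ii) Let $q:=1-p-\theta_1$ and $Q:=\mathbb E_1\sum_t\delta^th_t(1-h_t)$. Take
$$f(h)=C_B\psi(h)+s\,h(1-h),\qquad\alpha=k\mp sq,\qquad\beta=1\pm s .$$
For a small fixed $s>0$ and either choice of sign, $f$ is convex, $G_B=0$ and $G_P<0$. Proposition 1 and (7.3) give $Q\le\pm(U-qN)+O(1)$. Thus
$$Q+|U-qN|=O(1). \tag{7.4}$$
Since $k+q=b-p$, the formulas for $N$ and $U$ follow from (7.3). If $d_t\ne d_{t-1}$, then $h_{t+1}$ and $1-h_{t+1}$ are both at least $a(1-a)$. So the expected discounted number of switches is at most $KQ$.

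(iii) We have shown that $R_0=O(1)$. If $Z_{t+1}<k\epsilon/2$, abstaining forever costs less than $k/2$, while an experiment costs at least $k/2$. So $d_t=0$. By Lemma 3, infinitely many experiments therefore have $\mathbb P_1$-probability zero. With finitely many experiments, $\sum_th_t<\infty$. Since $|\lambda(h,x)|\le Kh$, the odds then converge to a positive limit. ■

## 8 Appendix C: Proofs of Theorem 3 and Corollary 1

We recentre the value function, pass to a limit, and show that the limit is constant. The last step adapts the translation argument for the lemma of Choquet and Deny (1960) to a Bellman equation.

**Lemma 6.** *Uniformly in $\delta$, the function $W$ is Lipschitz in $(\log Z,h)$, with local constant $K(1+Z)$.*

*Proof.* Lemma 5 implies
$$|W(Z,h)-C^*\log(1+Z/\epsilon)|\le K(1+Z). \tag{8.1}$$
By concavity, the one-sided derivatives in $Z$ satisfy
$$0\le Z\,\partial_ZW\le2[W(Z,h)-W(Z/2,h)]\le K(1+Z).$$

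Let $\Omega(y)$ be the supremum of $|W(Z,h)-W(Z,\tilde h)|/(1+Z)$ over all $Z$ and all $|h-\tilde h|\le y$. It is bounded by (8.1). The stock enters (3.4) through the probabilities, through $Z'$, and through the next stock. By (8.1) and the derivative bound, the first two channels contribute at most $K(1+Z)y$. The third contributes at most $\delta(1+Z)\Omega(ay)$, because $E_hZ'=Z$. Hence $\Omega(y)\le Ky+\delta\Omega(ay)$, and iteration gives $\Omega(y)\le Ky/(1-a)$. ■

**Lemma 7.** *Consider discount factors $\delta_n\to1$ and odds $Z^{(n)}\to\zeta\in[0,\infty)$ with $Z^{(n)}/\epsilon_n\to\infty$. Assume either* (i) *the hypotheses of Theorem 3(i) and $\zeta=0$, or* (ii) *$a<a^*$. Then the corresponding value functions satisfy*
$$W_n(Z^{(n)},ah)-W_n(Z^{(n)},ah+1-a)\to A(h)+k\quad\text{uniformly in }h.$$

*Proof.* **Step 1: the limit equation.** Define
$$F_n(s,h):=W_n(Z^{(n)}e^s,h)-C^*\log(Z^{(n)}e^s/\epsilon_n)+u(h).$$
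By Lemmas 5 and 6, every subsequence has a further subsequence that converges locally uniformly on $\mathbb R\times[0,1]$. It suffices to show that any such limit $F$ is constant. The same lemmas show that $F$ is Lipschitz on $\{s\le0\}$ and that
$$-K-C^*\log^+(\zeta e^s)\le F(s,h)\le K.$$

Since $\epsilon_nW_n(Z^{(n)}e^s,h)\to0$ locally uniformly, (3.4) and (6.2) give
$$F(s,h)=E_h\min_d\big\{\sigma(h,x,d)+\zeta e^{s'}\bar\rho_0(x,d)+F(s',g(h,d))\big\}, \tag{8.2}$$
where $s'=s+\lambda(h,x)$.

We also need a condition at $h=0$, where observations are uninformative. Put $D:=n_1-1+\delta[W(Z,1-a)-W(Z,0)]$. At $h=0$, equation (3.4) reads
$$\epsilon W(Z,0)=p\min\{Z(1-n_0),D\}+(1-p)\min\{0,D+1+Zn_0\}.$$
The left side is nonnegative, so $D\ge0$ and the last term vanishes. At $Z=Z^{(n)}e^s$, the left side is $o(Z)$ by Lemma 5. So eventually $D=\epsilon W(Z,0)/p$, which tends to 0. Since $A(0)=0$, this yields
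$$F(s,0)=F(s,1-a). \tag{8.3}$$

**Step 2: a lower bound.** Let $m:=\liminf_{s\to-\infty}\min_hF(s,h)$. We claim that $F\ge m$.

Otherwise, for small $\kappa>0$, the function $F+\kappa e^{s/2}$ takes a value below $m$. It tends to infinity as $s\to\infty$, so it attains its minimum. By (8.3), some minimiser has $h>0$. At that point, (8.2) and (7.2) give
$$F(s,h)+\kappa e^{s/2}>E_h\min_d\big[F(s',g(h,d))+\kappa e^{s'/2}\big],$$
which contradicts minimality. This proves the claim. In particular, $F$ is bounded.

**Step 3: propagation of the minimum.** Let $\mathcal G$ be the set of locally uniform limits of $F(y_j+\cdot,\cdot)$ along sequences $y_j\to-\infty$. It is compact and invariant under translations in $s$. Each $\Phi\in\mathcal G$ satisfies $\Phi\ge m$, equation (8.3), and equation (8.2) with $\zeta=0$. By the definition of $m$, the closed set $\mathcal M:=\{\Phi=m\}$ is nonempty for some $\Phi\in\mathcal G$.

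Let $(s,h)\in\mathcal M$. By (8.2), for each $x$ there is an action $d$ of zero slack such that $(s+\lambda(h,x),g(h,d))\in\mathcal M$. For $x=1$ we may take $d=1$, by $A(h)>0$ if $h>0$ and by (8.3) if $h=0$. For $x=0$, the action is $d=1$ if $A(h)>1$ and $d=0$ if $A(h)<1$.

We show that $\Phi$ can be chosen so that $\mathcal M\supset\mathbb R\times H$. Here $H=\{1\}$ in case (i), and $H$ is the set of stocks reachable from 0 in case (ii).

*Case (i).* A run of urges produces points of $\mathcal M$ whose stocks tend to 1. Translating and passing to a limit in $\mathcal G$, we may assume that $(0,1)\in\mathcal M$. Since $A(1)>1$, the set $\mathcal M$ contains $(i\lambda(1,0)+j\lambda(1,1),1)$ for all integers $i,j\ge0$. The two increments have opposite signs and an irrational ratio. These points are therefore dense in $\mathbb R\times\{1\}$.

*Case (ii).* Now $A<1$, so $\mathcal M$ is invariant under the prompted rule. Let $\Sigma(h):=\sum_{t\ge0}\lambda(a^th,0)$. An infinite run without urges shows that $(s,h)\in\mathcal M$ implies $(s+\Sigma(h),0)\in\mathcal M$. So $\mathcal M_0:=\{s:(s,0)\in\mathcal M\}$ is nonempty and closed.

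The set $\Gamma:=\{y:\mathcal M_0+y\subset\mathcal M_0\}$ is a closed additive semigroup. It contains the total increment of $s$ along any path from stock 0 with finitely many urges. A single urge gives $\Sigma(1-a)>0$, and a long run of urges gives a negative increment.

A closed subsemigroup of $\mathbb R$ that contains both signs is a group. Indeed, two elements of opposite sign generate their own negatives if their ratio is rational, and a dense set otherwise.

Two urges separated by $n$ periods without an urge give the increment $\chi(a^n(1-a))$, where
$$\chi(h):=\Sigma(1-a)-\Sigma(h)+\lambda(h,1)+\Sigma(ah+1-a).$$
The function $\lambda(\cdot,0)$ vanishes at 0 and is holomorphic on the disc of radius $(1-p)/\theta_1>1$. Hence $\chi$ is analytic near $[0,1]$. It is nonconstant, since
$$\chi(1)-\chi(0)=\lambda(1,1)-\Sigma(1-a)<0.$$
So the numbers $\chi(a^n(1-a))$ tend to $\chi(0)$ and differ from it for large $n$. Thus the closed group $\Gamma$ is not discrete, and $\Gamma=\mathbb R$. It follows that $\mathcal M_0=\mathbb R$, and invariance gives $\mathcal M\supset\mathbb R\times H$.

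**Step 4: an upper bound.** Run the reference rule from any $(s,h)$ under $\mathbb P_1$, with $s_{t+1}=s_t+\lambda(h_t,x_t)$. Along this rule, both $\sigma$ and $\zeta\bar\rho_0$ vanish. By (8.2), $F(s_t,h_t)$ is a bounded submartingale. The rule experiments infinitely often, so $s_t\to-\infty$ by Lemma 3.

Moreover, $\operatorname{dist}(h_t,H)\to0$ almost surely. In case (ii), this distance is at most $a^t$. In case (i), a long enough run of urges eventually lifts the stock above $z$, after which $h_t\to1$.

Choose $y_j\to-\infty$ with $F(y_j+\cdot,\cdot)\to\Phi$, and let $\tau_j$ be the first time that $s_t\le y_j$. The increments of $s_t$ are bounded, so $\tau_j\to\infty$ and $s_{\tau_j}-y_j$ stays bounded. By Step 3, $F(s_{\tau_j},h_{\tau_j})\to m$ almost surely. Optional stopping and bounded convergence give $F(s,h)\le m$. Together with Step 2, this shows that $F\equiv m$. ■

**Proof of Theorem 3.** By (3.4), the net benefit of experimenting is
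$$NB=(x-n_1)+Z(x-n_0)+\delta\,[W(Z,ah)-W(Z,ah+1-a)].$$
Suppose the theorem fails for some $\xi$. Take counterexamples with $M\to\infty$, and pass to a subsequence along which $x$ is constant, $h$ converges, and $Z\to\zeta\in[0,\infty]$.

The case $\zeta=\infty$ can arise only in part (ii). There the bracket is $O(\log Z)$ by Lemma 5. So $NB$ eventually has the sign of $x-n_0$, which is the sign asserted.

If $\zeta<\infty$, Lemma 7 gives
$$NB\to A(h)-1+x+\zeta\Big(x-\frac b{1-\theta_0}\Big),$$
with $\zeta=0$ in part (i). By Lemma 2, with $z$ as defined there, this limit is nonzero and has the asserted sign. In both cases we have a contradiction. ■

**Proof of Corollary 1.** Fix $\xi\in(0,1-z)$ and the corresponding $M$. Let $\tau$ be the first time that $Z_t<M\epsilon$. Call an experiment at time $t$ *exceptional* if one of the following holds.

1. $h_t<z+\xi$. Then $h_{t+1}$ is bounded away from 0 and 1. By (7.4), the expected discounted number of such experiments is $O(1)$.
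2. $Z_j>1/M$ for some $j>t$. By the maximal inequality for the supermartingale $\sqrt{Z_j}$, this has conditional probability at most $\sqrt{MZ_{t+1}}$. By Lemma 3, the expected number of such experiments is $O(1)$.
3. $t\ge\tau-1$. The continuation from $\tau$ is optimal, and $W(Z_\tau,h_\tau)\le M$. By (7.1), the expected discounted number of such experiments is at most $1+2M/k$.

Suppose there is an experiment that is not exceptional, and let $t$ be the first. Experimenting never lowers the stock. So Theorem 3(i) shows by induction that the DM experiments in every period $j$ with $t\le j<\tau-1$. This run contains every experiment that is not exceptional. ■

## 9 References

AGRAWAL, R., D. TENEKETZIS, and V. ANANTHARAM (1989), "Asymptotically Efficient Adaptive Allocation Schemes for Controlled Markov Chains: Finite Parameter Space", *IEEE Transactions on Automatic Control*. 34, 1249-1259.

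BECKER, G. S., and K. M. MURPHY (1988), "A Theory of Rational Addiction", *Journal of Political Economy*. 96, 675-700.

BOSE, S., T. MAGDALINOS, and M. MAKRIS (2021), "Learning with Endogenous Information", mimeo.

BOSE, S., and M. MAKRIS (2010), "Compulsive and Addictive Consumption", mimeo.

CHERNOFF, H. (1959), "Sequential Design of Experiments", *Annals of Mathematical Statistics*. 30, 755-770.

CHOQUET, G., and J. DENY (1960), "Sur l'équation de convolution $\mu=\mu*\sigma$", *Comptes Rendus de l'Académie des Sciences*. 250, 799-801.

FUDENBERG, D., and K. HE (2026), "Patient Learning in Endogenous Environments", arXiv:2611.37896.

GRAVES, T. L., and T. L. LAI (1997), "Asymptotically Efficient Adaptive Choice of Control Laws in Controlled Markov Chains", *SIAM Journal on Control and Optimization*. 35, 715-743.

KARLIN, S. (1953), "Some Random Walks Arising in Learning Models I", *Pacific Journal of Mathematics*. 3, 725-756.

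KEENER, R. (1984), "Second Order Efficiency in the Sequential Design of Experiments", *Annals of Statistics*. 12, 510-532.

LAI, T. L., and H. ROBBINS (1985), "Asymptotically Efficient Adaptive Allocation Rules", *Advances in Applied Mathematics*. 6, 4-22.

LIU, T. T., L. R. FRANK, E. C. WONG, and R. B. BUXTON (2001), "Detection Power, Estimation Efficiency, and Predictability in Event-Related fMRI", *NeuroImage*. 13, 759-773.

NITINAWARAT, S., and V. V. VEERAVALLI (2015), "Controlled Sensing for Sequential Multihypothesis Testing with Controlled Markovian Observations and Non-Uniform Control Cost", *Sequential Analysis*. 34, 1-24.

ORPHANIDES, A., and D. ZERVOS (1995), "Rational Addiction with Learning and Regret", *Journal of Political Economy*. 103, 739-758.

RADNER, R., and J. E. STIGLITZ (1984), "A Nonconcavity in the Value of Information", in Bayesian Models in Economic Theory. Edited by M. Boyer and R. Kihlstrom. Amsterdam: Elsevier.

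ROTHSCHILD, M. (1974), "A Two-Armed Bandit Theory of Market Pricing", *Journal of Economic Theory*. 9, 185-202.
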